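# THE LIMITS OF WARM STARTS IN MINIMAX CURRICULUM LEARNING: SHARP THRESHOLDS FOR THE TEACHER'S QUERY COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In minimax curriculum learning (MCL), a teacher repeatedly selects $k$ of $n$ samples to maximize their current loss plus a fixed monotone submodular diversity function. Since this objective changes slowly, Zhou & Bilmes (2018) warm-start each selection from the previous one, typically with a guaranteed ratio of $1/2$. We determine, up to polylogarithmic factors, how many evaluations of the diversity function any such scheme can save in the worst case.

Suppose the objective drifts by at most a fraction $\eta$ of its optimum in each of $T$ rounds, and that $k$ is fixed with $\log^4(nT)\lesssim k\lesssim n/\log^3(nT)$. Let $\omega$ solve $\omega=e^{-\omega}$. Every constant ratio below $1-\omega\approx0.433$ is attainable with $O(n)$ evaluations in total. Every constant ratio strictly between $1-\omega$ and $1-1/e$ costs $\tilde\Theta(n(1+\eta T))$ evaluations, so restarting periodically from scratch is nearly optimal. Unlimited precomputation moves the threshold to exactly $1/2$, unless the teacher has nearly enough memory to store every answer. The main ingredient is a matroid construction that places superpolynomially many independent, nearly full-size selection problems on one ground set.

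## 1 INTRODUCTION

Curriculum learning trains a model on a designed sequence of subsets of the data. Minimax curriculum learning (Zhou & Bilmes, 2018) obtains these subsets from the problem

$$\min_w\ \max_{A\subseteq V,\ |A|\le k}\ \sum_{v\in A}L_v(w)+\lambda F(A),\tag{1}$$

where $V$ is a set of $n$ samples, $L_v(w)\ge0$ is the loss on sample $v$, and $F$ is a normalized monotone submodular measure of diversity. Before each gradient step, a teacher approximately solves the inner maximization.

The function $F$ never changes, and the losses change little from one step to the next. Zhou & Bilmes exploit this in their procedure WS-SubmodularMax. It reuses and improves the previous set when that set passes a test, and otherwise runs the greedy algorithm. Their Lemma 2 guarantees a ratio of at least $\min\{\tilde\alpha,1-1/e\}$ in every round, where $\tilde\alpha$ is the test threshold. They often take $\tilde\alpha=1/2$, and report a speedup of about three to five times. One might hope for much more. A teacher that works with the same $F$ for a very long time might eventually learn enough about it to make further rounds almost free.

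The cost of a single selection is well understood. Greedy attains $1-1/e$ (Nemhauser et al., 1978), and no better constant is possible with polynomially many queries (Nemhauser & Wolsey, 1978). Stochastic greedy comes within $\epsilon$ of this ratio with $O(n\log(1/\epsilon))$ queries (Mirzasoleiman et al., 2015). Peng & Rubinstein (2025) show that $\tilde\Omega(n)$ queries are needed for any constant ratio.

For sequences of selections, the closest lower bounds concern dynamic maximization under insertions and deletions. On streams of length $n$, Chen & Peng (2022) prove amortized lower bounds of $n^{\tilde\Omega(\epsilon)}/k^3$ queries for ratio $1/2+\epsilon$, and $\Omega(n/k^3)$ for ratio $0.584$. On the question of memory, Balcan & Harvey (2011) show that matroid rank functions have no accurate polynomial-size sketch.

These results do not settle the cost of teaching in MCL. A single-round bound cannot be multiplied by the number of rounds, because the teacher remembers its queries. An additive hard instance, for example, is learned completely with $n$ of them. The dynamic constructions bring in fresh elements as they proceed, whereas MCL may use one ground set for far more than $n$ rounds. Finally, the absence of a sketch does not exclude a teacher that combines a large table with a few new queries per round.

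### 1.1 Our Approach: Many Hard Selections in One Function

We construct one diversity function containing many independent selection problems. Each problem occupies a *window*, a set comprising a $1/\mathrm{polylog}(nT)$ fraction of the samples. The high losses drift from one window to the next. Within a window almost all samples are redundant, apart from a hidden diverse subset, and a teacher must find that subset to obtain both hardness and diversity. We prove a direct product theorem for these problems: solving $M$ of them requires $\tilde\Omega(Mn)$ queries or $\Omega(Mk)$ bits of precomputed advice.

The difficulty is that so many large windows must overlap heavily. The construction of Balcan & Harvey lowers the ranks of many sets at once, but it needs their overlaps to be small. We first make the overlaps small in *rank*, although they remain large in cardinality, while preserving the information in every individual membership. Their scheme can then be applied on top of this rank function.

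## 2 WARM STARTS AND THE COST OF TEACHING

An *instance* consists of a normalized monotone submodular $F$ on $V$, loss vectors $\ell_1,\dots,\ell_T\in\mathbb R_+^V$, and weights $\lambda_t\ge0$, all fixed in advance. Write $\ell_t(A)=\sum_{v\in A}\ell_t(v)$ and

$$G_t(A)=\ell_t(A)+\lambda_tF(A),\qquad \mathrm{OPT}_t=\max_{|A|\le k}G_t(A).$$

For $0<\eta\le1$, the instance is *$\eta$-slow* if

$$|G_{t+1}(A)-G_t(A)|\le\eta\,\mathrm{OPT}_t\qquad\text{for all }t<T\text{ and }|A|\le k.\tag{2}$$

In round $t$, a *teacher* sees $\ell_t$ and $\lambda_t$ and outputs a set $A_t$ of size at most $k$. It may query $F$ on any sets, use randomness, remember everything, and compute without limit. Its *cost* is its worst-case total number of queries. It is *$\rho$-accurate* if $\mathbb E\,G_t(A_t)\ge\rho\,\mathrm{OPT}_t$ in every round of every $\eta$-slow instance.

Throughout, $\omega=0.5671\ldots$ solves $\omega=e^{-\omega}$, and $\Lambda=\lceil\log_2(nT)\rceil$.

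**Theorem 1 (Cost of teaching).** *For every $\epsilon\in(0,1/10)$ there is a constant $C$ such that the following hold whenever*

$$C\Lambda^4\le k\le n/(C\Lambda^3).\tag{3}$$

*(a) Some $(1-\omega-\epsilon)$-accurate teacher has cost at most $Cn$.*

*(b) Every $(1-\omega+\epsilon)$-accurate teacher has cost greater than $n(1+\eta T)/(C\Lambda^5)$. This holds even if $\lambda_t\equiv1$ and the whole loss sequence is revealed at the start.*

*(c) Some $(1-1/e-\epsilon)$-accurate teacher has cost at most $Cn(1+\eta T)$.*

To model precomputation, we also allow *advice*. This is a string in $\{0,1\}^B$, given to the teacher for free, that may depend arbitrarily on the entire instance.

**Theorem 2 (Cost with precomputation).** *For every $\epsilon\in(0,1/10)$ there is a constant $C$ such that the following hold under (3).*

*(a) Ratio $1/2$ is attainable with no queries and $k\lceil\log_2n\rceil$ bits of advice that depend only on $F$.*

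*(b) Every $(1/2+\epsilon)$-accurate teacher uses more than $k(1+\eta T)/C$ bits of advice or has cost greater than $n(1+\eta T)/(C\Lambda^5)$. This holds even if $\lambda_t\equiv1$ and the whole loss sequence is revealed at the start.*

*(c) Ratio $1-\epsilon$ is attainable with no queries and at most $Ck(1+\eta T)\log_2n$ bits of advice.*

The proofs are given in Appendices 4.4–4.6. The lower bounds, parts (b), are the contribution of this paper. The other parts are elementary. They show that both thresholds are exact, and that both resource bounds are tight up to polylogarithmic factors.

### 2.1 Two Simple Teachers

The teacher in Theorem 1(a) chooses about $\omega k$ diverse samples once. In every round it fills the remaining places with the hardest samples. It obtains roughly a $1-e^{-\omega}$ fraction of the best diversity and a $1-\omega$ fraction of the best loss, and these two fractions are equal.

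The teacher in Theorem 1(c) runs stochastic greedy from scratch every $\Theta(\epsilon/\eta)$ rounds, or in every round if $\eta$ is large, and keeps its set unchanged in between. By Theorem 1(b), at every constant ratio below $1-1/e$ other than the threshold itself, either the first teacher suffices or the second is nearly optimal.

### 2.2 Many Dense Sets of Low Rank

The following lemma supplies the windows. A *partial transversal* of a family of disjoint blocks is a set of their elements with at most one from each block. A *transversal* has exactly one from each block.

**Lemma 1.** *Let $\Lambda,K,b,M$ be positive integers with $2bM\le2^\Lambda$, and put*

$$d=2\Lambda,\qquad R=2K^2d^3,\qquad Q=12K^2d^2.\tag{4}$$

*There are a set $E$ of size $2bQR$ and subsets $W_1,\dots,W_M\subseteq E$, each partitioned into $R$ blocks of size $b$, with the following property. For every choice of subsets $U_j\subseteq W_j$, there is a matroid on $E$ of rank at most $R$ in which, for every $j$:*

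1. *$U_j$ has rank at most $2R/K$;*
2. *every partial transversal of the blocks of $W_j$ that avoids $U_j$ is independent.*

The proof is given in Appendix 4.1. For constant $K$, the rank is $O(\Lambda^3)$ and each window has density $\Omega(1/\Lambda^2)$, while the number of windows can be exponential in $\Lambda$. The sets $U_j$ are arbitrary, so they can be chosen independently of one another.

### 2.3 A Direct Product Bound

A single matroid would not suffice, because elements outside a given span can be found by binary search. We therefore average $D$ matroids, each built from a noisy copy of the hidden sets. A query can then be simulated by $D$ parties, each announcing one rank. This use of communication follows Peng & Rubinstein (2025). To handle advice, we need the probability of success to be exponentially small.

Fix $\delta\in(0,1/2)$ and a finite index set $I$. For $O\subseteq I$, let $\mu_O$ be the product distribution on $\{0,1\}^I$ whose coordinates have mean $1-\delta$ on $O$ and mean $\delta$ elsewhere.

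**Lemma 2.** *Let $\gamma\in(0,1)$ and $c_0=2^{-15}\delta^4\gamma^4$. Let $I$ consist of $N$ blocks of size $b\ge D/c_0$, and put $\Gamma=c_0Nb/D$. Draw a uniform transversal $O$, and then draw $X^1,\dots,X^D$ independently from $\mu_O$.*

*Suppose $(\{0,1\}^I)^D$ is partitioned into at most $e^\Gamma$ product sets $\mathcal B_1\times\dots\times\mathcal B_D$. Suppose also that $S=S(X^1,\dots,X^D)\subseteq I$ is constant on each part and has size at most $N$. Then*

$$\Pr\big[\,|S\cap O|\ge\gamma N\,\big]\le3e^{-\gamma^2N/16}.$$

The proof is given in Appendix 4.2. It compares the mass of a product set before and after planting additional solutions. This strategy is also used in Klauck's (2010) strong direct product theorem for disjointness.

### 2.4 The Hard Instance

Set

$$\delta=\frac{\epsilon}{20},\quad H=\Big\lceil\frac{2\ln(1/\delta)}{\delta}\Big\rceil,\quad K=\Big\lceil\frac{2H}{\delta}\Big\rceil,\quad \gamma=\frac\delta H,\quad D=\Big\lceil\frac{\Lambda}{\delta^2}\Big\rceil.$$

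Take $d,R,Q$ from (4) and $c_0$ from Lemma 2, and set

$$m=\Big\lfloor\frac kR\Big\rfloor,\qquad b=\Big\lfloor\frac{n}{2QRHm}\Big\rfloor,\qquad \tau=\Big\lceil\frac2\eta\Big\rceil,\qquad M=\Big\lceil\frac T\tau\Big\rceil.$$

We have $M\ge(1+\eta T)/4$ and $2bM\le nM\le2^\Lambda$. For $C$ large enough, (3) gives

$$m\ge4\Lambda/\delta^2,\qquad(1-\delta)k\le mR\le k,\qquad b\ge D/c_0,\qquad n\ge2/\delta.\tag{5}$$

**Windows.** Place $mH$ disjoint copies of the set $E$ from Lemma 1 inside $V$. Call these copies *groups*, and arrange them in $m$ rows of $H$ groups. Leftover samples contribute nothing to diversity. From now on, except in Appendix 4.1, $W_j$ denotes the union of the $j$th windows of all groups. It has $mHR$ blocks, and

$$|W_j|=mHRb\ge\max\{k,\ n/(4Q)\}.\tag{6}$$

**Losses.** Let $\theta$ be $\omega$ for Theorem 1 and $1$ for Theorem 2, and let $\lambda_t\equiv1$. At the checkpoint $t_j=1+(j-1)\tau$, for $j\in[M]$, set

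$$\ell_{t_j}(v)=\delta+\theta\,\mathbf 1[v\in W_j].$$

Interpolate linearly between checkpoints, and keep the losses constant after the last one. In every round, some window has all its losses at least $\theta/2$, so $\mathrm{OPT}_t\ge\theta k/2$. Each loss changes by at most $\theta/\tau\le\eta\theta/2$ per round. Hence the instance is $\eta$-slow *for every* $F$.

**Diversity.** Let $I=\{(j,v):j\in[M],\ v\in W_j\}$. It is partitioned into $N=MmHR\ge Mk$ blocks of size $b$. Draw $O,X^1,\dots,X^D$ as in Lemma 2, and let $O_j=\{v:(j,v)\in O\}$.

For each $a\in[D]$, put $U_j^a=\{v\in W_j:X^a_{j,v}=0\}$. In each group, apply Lemma 1 to the restrictions of $U_1^a,\dots,U_M^a$. Let $\mathrm{rk}^a$ be the rank function of the direct sum of these matroids, with leftover samples as loops. It depends only on $X^a$. Define

$$Z(S)=\frac1D\sum_{a=1}^D\mathrm{rk}^a(S).$$

This function is normalized, monotone and submodular, and $Z(S)\le|S|$.

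Finally, define

$$q_0=\frac{c_0Mn}{4QD^2\Lambda}\ge\frac{n(1+\eta T)}{C\Lambda^5},\qquad B_0=\frac{\gamma^2N}{32}\ge\frac{k(1+\eta T)}{C},\tag{7}$$

where the inequalities hold for $C$ large enough.

**Lemma 3.** *For $C$ large enough, this construction has the following properties.*

*(i) With probability at least $1-\delta$, we have $Z(P)\ge(1-2\delta)|P|$ for all $j$ and all $P\subseteq O_j$.*

*(ii) Suppose an algorithm uses at most $B_0$ bits of advice and $q_0$ queries to $Z$, and outputs sets $S_1,\dots,S_M$ of size at most $k$. Put $\xi_j=\max\{0,\ Z(S_j)-|S_j\setminus W_j|\}$. Then*

$$\mathbb E\Big[\frac1M\sum_{j=1}^M\xi_j\Big]\le5\delta k.$$

The proof is given in Appendix 4.3. Thus every window contains a diverse set, but an inexpensive teacher obtains diversity essentially only by leaving the window, which sacrifices loss. Taking $F=Z$ gives the threshold $1/2$.

Without advice, we can also force the returns from leaving the window to diminish. Composing $Z$ with a hidden-optimum function in the style of Nemhauser & Wolsey (1978) and Vondrák (2013) lowers the threshold to $1-\omega$.

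## 3 CONSEQUENCES FOR MINIMAX CURRICULUM LEARNING

Since $1/2>1-\omega$, Theorem 1(b) applies to every procedure that keeps the usual guarantee of WS-SubmodularMax. In the range (3), no reuse test, pruning rule, subgradient permutation or cache can improve on periodic restarts by more than a factor $O(\Lambda^5)$ in worst-case query cost.

In MCL the losses come from gradient steps on the teacher's own selections. This does not remove the obstacle, even for strongly convex losses.

**Proposition 1.** *Let $0<\delta<1$ and $\ell_1,\dots,\ell_T\in[\delta,2]^V$. There are nonnegative $\delta$-strongly convex losses $L_v$ on $\mathbb R^{T+1}$, and an initial point, with the following property. If round $t$ takes a gradient step of size $1/(3k)$ on $\sum_{v\in A_t}L_v$, for any sets $A_t$ of size $k$, then the loss vector at the start of round $t$ is $\ell_t$ for every $t$.*

The proof is given in Appendix 4.7. Our hard sequences lie in $[\delta,2]^V$, and padding a selection to size $k$ never lowers its value. Both lower bounds therefore hold along actual runs of the MCL inner loop.

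The construction also limits any index built before training. This includes indexes for methods that first filter the samples and then diversify among those that remain.

**Corollary 1.** *Fix $\epsilon\in(0,1/10)$ and an integer $p\ge1$. There is a constant $C'$ such that the following holds when $C'\log^4n\le k\le n/(C'\log^3n)$. A data structure that stores $n^p$ bits computed arbitrarily from $F$ needs, in the worst case, $\Omega(n/\log^5n)$ queries to $F$ per request for either of these tasks:*

1. *given $\ell\ge0$, maximize $\ell(A)+F(A)$ over $|A|\le k$ with expected ratio $1/2+\epsilon$;*
2. *given $W\subseteq V$, maximize $F(A)$ over $A\subseteq W$, $|A|\le k$, with expected ratio $\epsilon$.*

The proof is given in Appendix 4.8.

These are worst-case results for general submodular functions given by a value oracle. They are compatible with the speedups observed for explicit feature-based functions, and they do not determine the thresholds under bounded curvature. They concern the cost of a good selection in every round, and do not bound the cost of finding only a good final model for (1). The losses in Proposition 1 are nonsmooth and high-dimensional. Whether the same bounds hold along the trajectories of smooth, low-dimensional students remains open.

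## 4 APPENDIX

We write $S+v=S\cup\{v\}$ and $f(v\mid S)=f(S+v)-f(S)$.

### 4.1 Proof of Lemma 1

*Proof.* **Step 1: the windows.** We need two families of words.

First, there are $u_1,\dots,u_M\in\{0,1\}^b$ such that every $d$-element subset of $[b]\times\{0,1\}$ lies in the graph $Y_j=\{(p,u_j(p)):p\in[b]\}$ for fewer than $d$ indices $j$. For uniform random words, the probability of a violation is at most $(2bM)^d2^{-d^2}<1$.

Second, there are $z_1,\dots,z_M\in[Q]^R$ such that any two agree in fewer than $d$ positions. A random pair violates this with probability at most $\binom RdQ^{-d}\le(e/6)^d\le2^{-d}$, and there are fewer than $2^d$ pairs.

Let $E=[R]\times[Q]\times([b]\times\{0,1\})$. A *cell* is a subset of $E$ obtained by fixing the first two coordinates. The $i$th block of $W_j$ is $\{i\}\times\{z_j(i)\}\times Y_j$. The blocks of one window lie in distinct cells, and two windows meet fewer than $d$ common cells.

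**Step 2: compressing each cell.** Fix the sets $U_j$. For a subset $S$ of a cell, let $\nu(S)=|\{j:S\subseteq U_j\}|$. By Step 1, $\nu(S)<d$ whenever $|S|\ge d$. Define

$$\phi(S)=\begin{cases}2d|S|,&|S|<d,\\ 2d^2-\nu(S),&|S|\ge d.\end{cases}$$

For $v\notin S$ in the same cell,

$$\phi(v\mid S)=\begin{cases}2d,&|S|\le d-2,\\ 2d-\nu(S+v),&|S|=d-1,\\ |\{j:S\subseteq U_j,\ v\notin U_j\}|,&|S|\ge d.\end{cases}$$

The middle expression lies in $(d,2d]$. The last lies in $[0,d)$ and does not increase as $S$ grows. Thus $\phi$ is normalized, monotone and submodular on each cell, with values at most $2d^2$. All three cases also give

$$\phi(v\mid S)\ge1\qquad\text{if }S\subseteq U_j\text{ and }v\notin U_j.\tag{8}$$

For $S\subseteq E$, let $\Phi(S)=\sum_{\mathcal C}\phi(S\cap\mathcal C)$, where the sum is over all cells.

**Step 3: lowering the ranks.** This step adapts the construction of Balcan & Harvey (2011), with $\Phi$ in place of cardinality. Put $r=2R/K=4Kd^3$. For $J\subseteq[M]$, let $U_J=\bigcup_{j\in J}U_j$ and

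$$h(S,J)=\Phi(S\cup U_J)-\sum_{j\in J}\Phi(U_j)+r|J|.$$

The function $\Phi$ is monotone and submodular, and $(S\cup U_J)\cap(S'\cup U_{J'})\supseteq(S\cap S')\cup U_{J\cap J'}$. Therefore

$$h(S,J)+h(S',J')\ge h(S\cup S',J\cup J')+h(S\cap S',J\cap J').\tag{9}$$

Suppose a cell is met by $t\ge1$ of the windows indexed by $J$. It contributes at most $2d^2(t-1)\le2d^2\binom t2$ to $\sum_{j\in J}\Phi(U_j)-\Phi(U_J)$. By Step 1, these contributions total at most $2d^3\binom{|J|}2$. Hence

$$h(S,J)\ge h(\emptyset,J)\ge r|J|-d^3|J|^2\ge r|J|/2\qquad\text{when }|J|\le2K.\tag{10}$$

Define

$$\sigma(S)=\min\Big\{R,\ \min_{|J|\le K}h(S,J)\Big\}.$$

This function is integer-valued and monotone, and $\sigma(\emptyset)=0$ by (10).

To check submodularity, take $S,S'\subseteq E$. If $\sigma(S)=R$, then $\sigma(S\cup S')\le\sigma(S)$ and $\sigma(S\cap S')\le\sigma(S')$, which suffices. The case $\sigma(S')=R$ is symmetric. Otherwise, apply (9) to minimizers $J$ and $J'$. The second term on the right is at least $\sigma(S\cap S')$. The first is at least $\sigma(S\cup S')$: this holds by definition if $|J\cup J'|\le K$, and otherwise (10) bounds the term below by $rK/2=R$.

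Taking $J=\{j\}$ gives $\sigma(U_j)\le r$.

Now let $P\subseteq W_j\setminus U_j$ be a partial transversal, and let $|J|\le K$. The elements of $P$ lie in distinct cells. At most $d|J|$ of these cells meet a window indexed by $J\setminus\{j\}$. Within each remaining cell, $U_J$ is contained in $U_j$, so (8) applies. Thus

$$h(P,J)=h(\emptyset,J)+\Phi(P\cup U_J)-\Phi(U_J)\ge r|J|/2+|P|-d|J|\ge|P|.$$

Since $|P|\le R$, we obtain $\sigma(P)\ge|P|$.

**Step 4: the matroid.** For any integer-valued, normalized, monotone submodular $\sigma$, the function

$$\mathrm{rk}(S)=\min_{S'\subseteq S}\big(\sigma(S')+|S\setminus S'|\big)$$

is a matroid rank function (Edmonds, 1970). Since $\mathrm{rk}\le\sigma$, the total rank is at most $R$ and $\mathrm{rk}(U_j)\le2R/K$. For $P$ as above, every $S'\subseteq P$ is also a partial transversal avoiding $U_j$, so $\sigma(S')\ge|S'|$. Hence $\mathrm{rk}(P)=|P|$. □

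### 4.2 Proof of Lemma 2

*Proof.* Note that $\Gamma\ge N$ and $b\ge8/\gamma$. For a nonempty part $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_D$ and any $Y\subseteq I$, put

$$g_{\mathcal B}(Y)=-\sum_{a=1}^D\ln\mu_Y(\mathcal B_a).$$

The part has probability $e^{-g_{\mathcal B}(Y)}$ when the $X^a$ are drawn from $\mu_Y$. Let $S_{\mathcal B}$ be the value of $S$ on this part.

**Step 1: planting one more index.** For $i\notin Y$, let $p_{a,i}$ be the mean of coordinate $i$ under $\mu_Y(\cdot\mid\mathcal B_a)$. Then

$$\frac{\mu_{Y+i}(\mathcal B_a)}{\mu_Y(\mathcal B_a)}=\varphi(p_{a,i}),\qquad\varphi(p)=p\,\frac{1-\delta}{\delta}+(1-p)\,\frac{\delta}{1-\delta}.$$

On $[0,1]$ we have $\varphi\ge\delta$ and $|\varphi'|\le1/\delta$, and also $\varphi(\delta)=1$. Thus $|\ln\varphi(p)|\le|p-\delta|/\delta^2$.

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Together with Pinsker's inequality, this gives

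$$2\sum_{i\notin Y}(p_{a,i}-\delta)^2\le\mathrm{KL}\big(\mu_Y(\cdot\mid\mathcal B_a)\,\|\,\mu_Y\big)=-\ln\mu_Y(\mathcal B_a).$$

By Cauchy–Schwarz over $a$,

$$\sum_{i\in I}\big(g_{\mathcal B}(Y+i)-g_{\mathcal B}(Y)\big)^2\le\frac{D}{2\delta^4}\,g_{\mathcal B}(Y).\tag{11}$$

**Step 2: planting a second transversal.** Fix $\mathcal B$ and $O$ with $g_{\mathcal B}(O)\le2\Gamma$. Generate a uniform transversal $P$ by repeatedly choosing a uniform index from the blocks not yet used. Add these indices to $O$ one at a time.

Suppose $t$ blocks remain and the current value of $g_{\mathcal B}$ is at most $3\Gamma$. The next index is uniform among $tb$ choices. By (11), the conditional expected absolute increment of $g_{\mathcal B}$ is at most

$$\sqrt{\frac{3D\Gamma}{2\delta^4tb}}=\frac1{\delta^2}\sqrt{\frac{3c_0N}{2t}}.$$

Let $\Sigma$ be the sum of the absolute increments over all steps that begin at a value at most $3\Gamma$. Since $\sum_{t\le N}t^{-1/2}\le2\sqrt N$,

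$$\mathbb E\,\Sigma\le\sqrt{6c_0}\,N/\delta^2\le\gamma^2N/64.$$

With probability at least $3/4$, therefore, $\Sigma\le\gamma^2N/16\le\Gamma$. On this event, induction shows that the value never exceeds $3\Gamma$, so every step is counted in $\Sigma$.

Also $\mathbb E|S_{\mathcal B}\cap P|\le N/b\le\gamma N/8$. By Markov's inequality and a union bound, with probability at least $1/2$ over $P$,

$$g_{\mathcal B}(O\cup P)\le g_{\mathcal B}(O)+\gamma^2N/16\qquad\text{and}\qquad|S_{\mathcal B}\cap P|\le\gamma N/2.\tag{12}$$

**Step 3: symmetry.** Consider a second experiment, in which $O$ and $P$ are independent uniform transversals and the $X^a$ are drawn from $\mu_{O\cup P}$. Let $\mathcal E$ be the event $|S\cap O|-|S\cap P|\ge\gamma N/2$.

Condition on the unordered pair of chosen indices in each block, and on all the $X^a$. Then $S$ is fixed. The difference $|S\cap O|-|S\cap P|$ is a sum of $N$ independent symmetric variables in $[-1,1]$. Hoeffding's inequality gives $\Pr[\mathcal E]\le e^{-\gamma^2N/8}$.

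Let $\pi$ be the probability, in the original experiment, that $|S\cap O|\ge\gamma N$ and the realized part satisfies $g_{\mathcal B}(O)\le2\Gamma$. That is,

$$\pi=\mathbb E_O\sum_{\mathcal B}\mathbf 1\big[\,|S_{\mathcal B}\cap O|\ge\gamma N,\ g_{\mathcal B}(O)\le2\Gamma\,\big]\,e^{-g_{\mathcal B}(O)}.$$

Applying (12) to each pair $(O,\mathcal B)$ counted here gives

$$\Pr[\mathcal E]=\mathbb E_O\sum_{\mathcal B}\mathbb E_P\Big[\mathbf 1\big[\,|S_{\mathcal B}\cap O|-|S_{\mathcal B}\cap P|\ge\gamma N/2\,\big]e^{-g_{\mathcal B}(O\cup P)}\Big]\ge\tfrac12e^{-\gamma^2N/16}\,\pi.$$

Hence $\pi\le2e^{-\gamma^2N/16}$. For each $O$, the parts with $g_{\mathcal B}(O)>2\Gamma$ have total probability at most $e^\Gamma e^{-2\Gamma}\le e^{-N}$. Adding the two bounds proves the lemma. □

### 4.3 Proof of Lemma 3

*Proof.* Let $\bar X_{j,v}=D^{-1}\sum_aX^a_{j,v}$. Call the draw *typical* if $\bar X\ge1-2\delta$ on $O$ and $\bar X\le2\delta$ on $I\setminus O$. By Hoeffding's inequality, this fails with probability at most

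$$Mn\,e^{-2\delta^2D}\le2^\Lambda e^{-2\Lambda}\le1/n\le\delta/2.$$

(i) For $P\subseteq O_j$, Lemma 1 shows that $P\setminus U_j^a$ is independent in the $a$th matroid. So $Z(P)\ge\sum_{v\in P}\bar X_{j,v}$, which is at least $(1-2\delta)|P|$ for a typical draw.

(ii) Fix the algorithm's coins and one advice string. We may enforce the query and output-size limits even when this string is not the correct advice.

Strengthen the oracle so that a query $A$ returns $(\mathrm{rk}^1(A),\dots,\mathrm{rk}^D(A))$. Since $\mathrm{rk}^a$ depends only on $X^a$, the inputs producing any given transcript form a product set. By (6) and (7), the logarithm of the number of transcripts is at most

$$Dq_0\ln(n+1)\le Dq_0\Lambda=\frac{c_0Mn}{4QD}\le\frac{c_0Nb}{D}.$$

The set $S=\{(j,v):v\in S_j\cap W_j\}$ is determined by the transcript and has size at most $Mk\le N$. Thus Lemma 2 applies.

Take a union bound over advice strings, and then average over the coins. Except with probability at most $3\cdot2^{B_0}e^{-\gamma^2N/16}\le3e^{-\gamma^2N/32}$, we have

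$$\sum_j|S_j\cap O_j|<\gamma N\le\delta Mk.\tag{13}$$

Since $N\ge k\ge C$, the failure probability is at most $\delta/2$ for large $C$.

By Lemma 1, $\mathrm{rk}^a(U_j^a)\le mH\cdot2R/K\le\delta k$. Hence $\mathrm{rk}^a(S_j)\le\delta k+|S_j\setminus U_j^a|$. Averaging over $a$ gives, for a typical draw,

$$Z(S_j)\le\delta k+|S_j\setminus W_j|+\sum_{v\in S_j\cap W_j}\bar X_{j,v}\le|S_j\setminus W_j|+3\delta k+|S_j\cap O_j|.$$

By (13), the average of the $\xi_j$ is at most $4\delta k$ with probability at least $1-\delta$. It is always at most $k$, so its expectation is at most $5\delta k$. □

### 4.4 Proof of Theorem 2(b)

*Proof.* Use the instance of Section 2.4 with $\theta=1$ and $F=Z$. Suppose a $\rho$-accurate teacher uses at most $B_0$ bits and $q_0$ queries, and let $S_j=A_{t_j}$. Then

$$G_{t_j}(S_j)\le\delta k+|S_j\cap W_j|+|S_j\setminus W_j|+\xi_j\le(1+\delta)k+\xi_j.$$

By Lemma 3(ii), the teacher's expected value, averaged over checkpoints, is at most $(1+6\delta)k$.

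On the event in Lemma 3(i), any $mR$ elements of $O_j$ have value at least $(2-2\delta)mR$. By (5),

$$\mathbb E\,\mathrm{OPT}_{t_j}\ge2(1-\delta)^3k\ge(2-6\delta)k.$$

Every draw is an $\eta$-slow instance, so accuracy implies

$$\rho\le\frac{1+6\delta}{2-6\delta}\le\frac12+5\delta<\frac12+\epsilon.$$

The claim follows from (7). The loss sequence is the same for every draw, so revealing it gives no information. □

### 4.5 Proof of Theorem 1(b)

*Proof.* Use the instance of Section 2.4 with $\theta=\omega$.

**Step 1: the diversity function.** Choose one group uniformly from each row, independently across rows and of everything else. Let $V^\star$ be the union of the chosen groups, and put

$$x(S)=Z(S\cap V^\star)/k,\qquad y(S)=Z(S\setminus V^\star)/k.$$

Since $Z$ is a sum over groups, $x+y=Z/k$. Each group has rank at most $R$, so $0\le x\le1$. Define

$$\psi(x)=\begin{cases}e^{-x},&0\le x\le\delta,\\ e^{-\delta}(1+\delta-x),&\delta\le x\le1.\end{cases}$$

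This function is positive, decreasing and convex, and $\psi(x)\le e^{-x}$. Let

$$F(S)=k\min\{1-\psi(x(S))e^{-y(S)},\ 1-\delta\},\qquad F_0(S)=k\min\{1-e^{-Z(S)/k},\ 1-\delta\}.$$

Both functions are normalized, monotone and submodular. Indeed, a convex decreasing function of a monotone submodular function is nonincreasing and supermodular. For $v\in V^\star$, the marginal gain of $1-\psi(x)e^{-y}$ is

$$\big[\psi(x(S))-\psi(x(S+v))\big]\,e^{-y(S)},$$

a product of two nonnegative nonincreasing functions of $S$. The case $v\notin V^\star$ is symmetric, and the same argument applies to $F_0$. Truncation at a constant preserves monotone submodularity.

**Step 2: the optimum.** The set $P=O_j\cap V^\star$ has $mR\le k$ elements. On the event in Lemma 3(i), $x(P)\ge1-3\delta$. Thus $\psi(x(P))\le4\delta$ and $F(P)\ge(1-4\delta)k$. Also $\ell_{t_j}(P)\ge\omega(1-\delta)k$. For the instance with diversity $F$, it follows that

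$$\mathbb E\,\mathrm{OPT}_{t_j}\ge(1+\omega)(1-5\delta)k.\tag{14}$$

**Step 3: the teacher cannot distinguish $F$ from $F_0$.** Fix $Z$ and a set $S$. If $Z(S)\ge k\ln(1/\delta)$, both functions equal $(1-\delta)k$ at $S$. Otherwise, $x(S)$ is a sum of $m$ independent variables in $[0,1/m]$, with mean $Z(S)/(kH)\le\delta/2$. The two functions agree whenever $x(S)\le\delta$. By Hoeffding's inequality and (5),

$$\Pr_{V^\star}[F(S)\ne F_0(S)]\le e^{-\delta^2m/2}\le e^{-2\Lambda}.$$

Suppose a $\rho$-accurate teacher has cost at most $q_0$. Fix its coins and run it on $F_0$, which also defines an $\eta$-slow instance. Its queries and its checkpoint outputs $S_1,\dots,S_M$ do not depend on $V^\star$. There are at most $q_0+M\le2^{\Lambda+1}$ of these sets.

Except with probability at most $2^{\Lambda+1}e^{-2\Lambda}\le2/n\le\delta$, the functions $F$ and $F_0$ agree on all of them. In that case the run on $F$ has the same checkpoint outputs, with the same values.

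**Step 4: the teacher's value.** A query to $F_0$ is answered by one query to $Z$, so Lemma 3(ii) applies to the sets $S_j$. Put $s_j=|S_j\setminus W_j|/k$. Then $Z(S_j)\le ks_j+\xi_j$. Since $1-e^{-s}$ is increasing and 1-Lipschitz for $s\ge0$,

$$\ell_{t_j}(S_j)+F_0(S_j)\le\delta k+k\big[\omega(1-s_j)+1-e^{-s_j}\big]+\xi_j.$$

The bracket is concave in $s_j$. Its maximum is at $s_j=\omega$, where it equals $1-\omega^2$.

Every feasible set has objective value at most $2k$, so the exceptional event in Step 3 contributes at most $2\delta k$. The teacher's expected value on $F$, averaged over checkpoints, is therefore at most $(1-\omega^2+8\delta)k$. Comparing with (14),

$$\rho\le\frac{1-\omega^2+8\delta}{(1+\omega)(1-5\delta)}\le1-\omega+10\delta<1-\omega+\epsilon.$$

The claim follows from (7). As before, the loss sequence is the same for every draw. □

### 4.6 Proof of the Upper Bounds in Theorems 1 and 2

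*Proof.* Put $\epsilon'=\epsilon/5$. For a normalized monotone submodular $f$, let $f^*=\max_{|A|\le k}f(A)$. One step of stochastic greedy examines $\lceil(n/k)\ln(1/\epsilon')\rceil$ random elements. From a current set $S$, it gains at least $(1-\epsilon')(f^*-f(S))/k$ in expectation (Mirzasoleiman et al., 2015). Hence $s\le k$ steps use $O(n\log(1/\epsilon'))$ queries and give

$$\mathbb E f(S)\ge\big(1-e^{-(1-\epsilon')s/k}\big)f^*.\tag{15}$$

*Theorem 1(a).* Run $s=\lfloor\omega k\rfloor$ steps on $F$ once, obtaining $S$. By (15),

$$\mathbb EF(S)\ge(1-\omega-\epsilon'-1/k)F^*.$$

In round $t$, output the union of $S$ and the $k-s$ samples of largest loss. Its loss is at least $(1-\omega)\ell_t^*$. Since $\mathrm{OPT}_t\le\ell_t^*+\lambda_tF^*$ and $k\ge C$, the teacher is $(1-\omega-\epsilon)$-accurate.

*Theorem 2(a).* The advice is a $k$-set maximizing $F$. Output this set or the $k$ samples of largest loss, each with probability $1/2$. The expected value is at least $(\ell_t^*+\lambda_tF^*)/2\ge\mathrm{OPT}_t/2$.

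*Parts (c).* By (2), $\mathrm{OPT}_{t+1}\le(1+\eta)\mathrm{OPT}_t$. If $s\eta\le\epsilon'$, every feasible $A$ therefore satisfies

$$|G_{t+s}(A)-G_t(A)|\le\big((1+\eta)^s-1\big)\mathrm{OPT}_t\le2\epsilon'\,\mathrm{OPT}_t.$$

A set with expected ratio $\alpha\in[1/2,1]$ in round $t$ thus has expected ratio at least $(\alpha-2\epsilon')/(1+2\epsilon')\ge\alpha-4\epsilon'$ in round $t+s$.

It suffices to replace the set every $\lfloor\epsilon'/\eta\rfloor+1$ rounds, which requires at most $1+\eta T/\epsilon'$ sets. Computing each by stochastic greedy gives $\alpha=1-1/e-\epsilon'$ and proves Theorem 1(c). Supplying an optimal set for each of these rounds as advice proves Theorem 2(c). □

### 4.7 Proof of Proposition 1

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_{T+1}$ be the standard basis, and define

$$L_v(w)=\frac\delta2\|w\|_2^2+\max\Big\{0,\ \max_{s\le T}\Big[\ell_s(v)-\frac\delta2+(3-\delta)(w_s-1)-3w_{s+1}\Big]\Big\}.$$

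This function is nonnegative and $\delta$-strongly convex. At $w=\mathbf e_t$, the piece $s=t$ equals $\ell_t(v)-\delta/2>0$. Every piece with $s\ne t$ is at most $2-(3-\delta)<0$. Thus $L_v$ is differentiable at $\mathbf e_t$, with

$$L_v(\mathbf e_t)=\ell_t(v),\qquad\nabla L_v(\mathbf e_t)=3(\mathbf e_t-\mathbf e_{t+1}).$$

A step of size $1/(3k)$ on any $k$ samples moves $\mathbf e_t$ to $\mathbf e_{t+1}$. Starting at $\mathbf e_1$ gives the claim. □

### 4.8 Proof of Corollary 1

*Proof.* Take $\eta=1$ and $T=n^{p+1}$, so that $\Lambda=O(\log n)$. For large $C'$, condition (3) holds, and $n^p\le k(1+T)/C\le B_0$. Suppose each request uses at most $q$ queries.

For the first task, treat the stored bits as advice and make one request per round. Theorem 2(b) gives $Tq>n(1+T)/(C\Lambda^5)$.

For the second task, take $F=Z$ and request $W_1,\dots,W_M$. Each answer $S_j$ lies in $W_j$, so $\xi_j=Z(S_j)$. If $Mq\le q_0$, Lemma 3(ii) bounds the expected average value by $5\delta k$. By Lemma 3(i), each expected optimum is at least $(1-4\delta)k$. Since $5\delta/(1-4\delta)<\epsilon$, this contradicts the promised ratio. Hence $q>q_0/M=\Omega(n/\log^5n)$. □
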